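\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\corank}{\operatorname{corank}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Parameter Thresholds for the Abadie and Guignard Constraint Qualifications in Generic Families of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
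Hamada, Hayano and Teramoto tabulated the classical constraint qualifications for generic families with at most four parameters. In their tables, Abadie's qualification (ACQ) depends only on the $2$-jet and fails whenever the equality gradients are dependent, while Guignard's qualification (GCQ) depends only on the $4$-jet. We find the number of parameters at which each of these features breaks down.

Consider smooth constraints $F(x)\in K$ in $n$ variables, where $K\subset\R^m$ is closed and semialgebraic and $k=n-m+1\ge1$. We prove that the $j$-jet decides ACQ throughout a generic family with fewer than $\binom{k+j}{j}-k$ parameters. This bound is sharp for every $j$ if $K$ is a cone contained in a pointed closed convex cone, in particular for systems of $q$ inequalities and $r$ equalities. For such systems with $q\ge2$ and $r\ge1$, ACQ can hold stably with dependent equality gradients, and the least number of parameters for this is $q+\binom{k+3}{2}+\binom{k-q+4}{3}$. The threshold for GCQ does not grow with the dimension: if $q\ge1$, $n>q+r\ge2$ and $j\ge2$, the $j$-jet decides GCQ generically if and only if there are at most $j$ parameters.
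\end{abstract}

\tableofcontents

\section{Introduction}

A local minimizer of a function on the set defined by $g_1,\ldots,g_q\le0$ and $h_1=\cdots=h_r=0$ need not admit Lagrange multipliers. Constraint qualifications (CQs) are hypotheses on $(g,h)$ that exclude this possibility. The linear independence and Mangasarian--Fromovitz qualifications (LICQ and MFCQ) involve first derivatives only. The weaker qualifications of Abadie \cite{Abadie} and Guignard \cite{Guignard} (ACQ and GCQ) involve the tangent cone of the feasible set, which no fixed number of derivatives determines.

For generic constraints the situation is better. Building on their classification \cite{HHT1}, Hamada, Hayano and Teramoto \cite{HHT2} decided these four CQs at every feasible point of a generic family with $b\le4$ parameters, when the number $n$ of variables is large. They also proposed to recognize ACQ and GCQ algorithmically by this route. Their Tables~4--6 have three features that matter for such a project. ACQ depends only on the $2$-jet, ACQ never holds when the equality gradients are dependent, and GCQ depends only on the $4$-jet.

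The aim of this paper is to find out how far these statements can be extended. Throughout, $m\ge1$ denotes the number of constraint functions, we assume $n\ge m$, and we put
\begin{equation}\label{eq:numbers}
k=n-m+1,\qquad \beta(e,j)=\binom{e+j}{j}-e,\qquad
\gamma=q+\binom{k+3}{2}+\binom{k-q+4}{3},
\end{equation}
where $\binom{a}{3}=0$ for $a<3$. A jet \emph{decides} a CQ if the smooth germs with that jet either all satisfy it or all violate it. We obtain three thresholds.

\begin{enumerate}
\item \textbf{ACQ (Theorem~\ref{thm:ACQ}):} for every $j\ge1$, the $j$-jet decides ACQ throughout a generic $b$-parameter family if and only if $b<\beta(k,j)$. The ``if'' part holds for constraints $F(x)\in K$ with any closed semialgebraic $K\subset\R^m$. The threshold is also exact for second-order cone, semidefinite and complementarity constraints.

\item \textbf{ACQ with dependent equality gradients (Theorem~\ref{thm:dependent}):} if $q\ge2$ and $r\ge1$, this combination is absent from generic families for $b<\gamma$, and is present in a nonempty open set of families for $b\ge\gamma$. If $q\le1$, it is generically absent for every $b$.

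\item \textbf{GCQ (Theorem~\ref{thm:GCQ}):} if $q\ge1$, $n>q+r\ge2$ and $j\ge2$, the $j$-jet decides GCQ throughout a generic $b$-parameter family if and only if $b\le j$.
\end{enumerate}

\noindent
For fixed $q$, $r$ and $j\ge2$, the first two thresholds grow like $n^j/j!$ and $n^3/6$, while the third is constant. For instance, let $(n,q,r)=(20,3,2)$. The $4$-jet decides ACQ for up to $4828$ parameters, but it decides GCQ only for up to $4$. The rule that dependent equality gradients destroy ACQ is generically valid for up to $853$ parameters and fails for $854$.

We do not use normal forms, and we allow Jacobians of any corank. The main step (Proposition~\ref{prop:count} and Corollary~\ref{cor:codim}) shows that the $j$-jets which are degenerate along an $e$-dimensional set of directions have codimension at least $n+\beta(e,j)$. A failure of ACQ is always visible along a $k$-dimensional set of directions, whereas GCQ can depend on a single ray. This explains the difference between the first and third thresholds.

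The closest earlier work is \cite{HHT1,HHT2}. Genericity of LICQ and MFCQ for individual problems is studied in \cite{SR,BHP}, and generic one-parameter problems in \cite{JJT}. Second-order descriptions of tangent cones at abnormal points are classical (see \cite{Arutyunov}), and Lemma~\ref{lem:second} is of that kind. Ferrarotti, Fortuna and Wilson \cite{FFW} approximate semianalytic germs to any order by semialgebraic ones, using Taylor truncations of sufficiently high degree. Our degenerate directions come from a directional form of Kuo's condition for sufficiency of jets \cite{Kuo}, and we produce them by Ekeland's penalization argument \cite{Ekeland}. The proof of Proposition~\ref{prop:count} borrows two familiar devices: differentiating a family of almost critical arcs, in the spirit of asymptotic Sard theorems \cite{KOS}, and measuring dimension by derivations of fields. What it adds is the sharp dependence of the codimension on the dimension of the set of degenerate directions. The germs used for GCQ are variants of those of types $(4,k)$ and $(3,k)$ in Tables~2 and~3 of \cite{HHT2}.

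Our results have some limitations. We do not treat $n<m$, and we do not find the GCQ threshold for pure equality systems, for a single constraint, or for $n=m$. Also, the thresholds count derivatives and make no claim about running times.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:cones} determines how much of the tangent cone a jet sees. Section~\ref{sec:CQ} proves the three thresholds, and Appendix~\ref{sec:examples} gives two small examples.

\section{Preliminaries: constraints, generic families, and semialgebraic sets}\label{sec:prelim}

\subsection{Constraint map-germs and their cones}

Let $K\subset\R^m$ be a nonempty closed semialgebraic set. A \emph{constraint map-germ} is a smooth germ $F\colon(\R^n,0)\to\R^m$ with $F(0)\in K$. Its feasible set-germ is $M(F)=F^{-1}(K)$. Systems of inequalities and equalities correspond to
\[
K=K_{q,r}=\R_{\le0}^q\times\{0\}^r,\qquad F=(g,h),\qquad m=q+r.
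\]
We identify the jet space $J^j=J^j(n,m)$ with the space of polynomial maps of degree at most $j$. For $\lambda\in\R^m$, we write $\lambda\,dF_x$ for the covector $w\mapsto\lambda\cdot dF_x(w)$.

\begin{definition}[Cones, ACQ and GCQ]
The \emph{tangent cone} $C^+(F)$ is the set of $d\in\R^n$ for which there are $\tau_\nu\downarrow0$ and $d_\nu\to d$ with $F(\tau_\nu d_\nu)\in K$. For $j\ge1$, the cone $C_j^+(F)$ is defined by the weaker requirement
\[
\dist\bigl(F(\tau_\nu d_\nu),K\bigr)=o(\tau_\nu^j).
\]
The \emph{linearized cone} is $L^+(F)=C_1^+(F)$. Equivalently, it is the preimage under $dF_0$ of the tangent cone of $K$ at $F(0)$. The germ satisfies \emph{ACQ} if $C^+(F)=L^+(F)$, and \emph{GCQ} if the polars $C^+(F)^\circ$ and $L^+(F)^\circ$ are equal.
\end{definition}

For $K_{q,r}$ these are the usual notions. The cone $C^+(F)$ is closed, the inclusions $C^+(F)\subset C_j^+(F)\subset L^+(F)$ hold, and $C_j^+(F)$ depends only on the $j$-jet. A change of source coordinates transforms all these cones by its differential.

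Our lower bounds need the following assumption on $K$.

\begin{definition}[Sharp point]
A point of $K$ is \emph{sharp} if there are affine coordinates $(z,t)\in\R^{m-1}\times\R$ centered at it in which $K$ is locally contained in $\{t\le-|z|\}$.
\end{definition}

The origin is a sharp point of any closed cone contained in a pointed closed convex cone. This covers $K_{q,r}$, second-order cones, semidefinite cones, the complementarity set $\{p_1,p_2\ge0,\ p_1p_2=0\}$, and their products.

\subsection{Generic and stable properties}\label{sec:generic}

Let $N$ be an $n$-manifold without boundary and $U\subset\R^b$ a nonempty open set. A \emph{$b$-parameter family} is an element $F$ of $C^\infty(N\times U,\R^m)$, which carries the Whitney topology. Its \emph{germs} are those of the maps $F_u=F(\cdot,u)$ at their feasible points.

\begin{definition}
A property of constraint map-germs \emph{holds generically} if all germs of all families in some residual set have it. It \emph{occurs stably} if every family in some nonempty open set has a germ with it.
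\end{definition}

The space of families is a Baire space. Hence a property cannot hold generically if its negation occurs stably.

\begin{lemma}\label{lem:thom}
Let $W\subset J^j$ be semialgebraic of codimension greater than $n+b$. Then, generically, the $j$-jets of the germs, taken in the charts of a fixed countable atlas of $N$, lie outside $W$.
\end{lemma}

\begin{proof}
Over a chart, taking the jet with respect to $x$ alone is a submersion from $J^j(N\times U,\R^m)$ to $J^j$. The preimage of $W$ is a finite union of submanifolds of codimension greater than $\dim(N\times U)$. By Thom's transversality theorem \cite[Theorem~II.4.9]{GG}, the jet extensions of a residual set of families miss all these submanifolds.
\end{proof}

To prove stable occurrence for $b\ge b_0$, we give a polynomial \emph{model} family on $\R^n\times\R^{b_0}$. We place a neighborhood of its origin in a chart of $N\times U$, extend it by a cutoff, and freeze the other $b-b_0$ parameters. A family is \emph{near} the model if it is sufficiently $C^l$-close to it on a fixed compact neighborhood of the origin, for a sufficiently large fixed $l$. Such families form a nonempty open set. We write $A\approx B$ if $A-B$ tends to $0$ as the family tends to the model.

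We will use two consequences of the implicit function theorem. A nondegenerate zero of a square system of equations persists near the model. Also, a function close to $|v|^2+\varphi_0(y)$ can be written as $|v|^2+\varphi(y)$, with $\varphi$ close to $\varphi_0$, after a $y$-dependent change of $v$. To see the latter, move the minimizer in $v$ to $0$, write the function as $\varphi(y)+v\cdot A(v,y)v$ with $A$ symmetric and close to the identity, and replace $v$ by $A^{1/2}v$.

\subsection{Semialgebraic sets and the conormal set}

We use the following standard facts \cite[Chapters~2, 3, 8 and~9]{BCR}.

\begin{itemize}
\item[(S1)] Sets defined by first-order formulas in semialgebraic sets are semialgebraic. So is the locus where the fibers of a semialgebraic map have a given dimension. The dimension of the source is at most that of the image plus the largest fiber dimension. For $X\ne\emptyset$ we have $\dim(\overline X\setminus X)<\dim X$.

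\item[(S2)] Every point of $\overline X$ is the value at $s=0$ of an analytic arc that lies in $X$ for small $s>0$.

\item[(S3)] If $\dim X\ge D$, some coordinate projection of $X$ to $\R^D$ has interior points. Hence, for any countable subfield of $\R$, some point of $X$ has $D$ coordinates that are algebraically independent over it.

\item[(S4)] $X$ is a finite union of semialgebraic \emph{pieces}, each of which is open in a manifold of the form $\{f_1=\cdots=f_c=0,\ df_1\wedge\cdots\wedge df_c\ne0\}$, with $c\ge0$ and polynomials $f_i$. (Take the interior of $X$ in the top-dimensional nonsingular locus of its Zariski closure, and use induction on the dimension for the rest.)
\end{itemize}

The tangent cone at $0$ of a semialgebraic set $X$ has dimension at most $\dim X$. This follows from the last assertion of (S1), applied to $\{(\tau,d)\mid\tau>0,\ \tau d\in X\}$.

We fix pieces for $K$ as in (S4), taking the relatively open faces when $K=K_{q,r}$. Put
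\[
\mathcal N=\{(p,\lambda)\mid |\lambda|=1,\text{ and }p\in S,\ \lambda\perp T_pS\text{ for some piece }S\}.
\]
Then $\dim\overline{\mathcal N}\le m-1$. If $p$ is a point of $K$ nearest to some $p'\notin K$, then $(p,(p'-p)/|p'-p|)$ belongs to $\mathcal N$.

\section{Definition and properties of degenerate directions}\label{sec:cones}

In this section we bound the set of directions in which $C_j^+(F)$ and $C^+(F)$ differ, and show that the bound is attained.

\begin{definition}[Degenerate direction]
Let $D_j(F)$ be the set of $d\in\R^n$ for which there are $\tau_\nu\downarrow0$, $d_\nu\to d$ and $(p_\nu,\lambda_\nu)\in\mathcal N$ such that
\begin{equation}\label{eq:degenerate}
F(\tau_\nu d_\nu)-p_\nu=o(\tau_\nu^j),\qquad
\lambda_\nu\,dF_{\tau_\nu d_\nu}=o(\tau_\nu^{j-1}).
\end{equation}
For $e\ge1$, put $Z_{j,e}=\{\sigma\in J^j\mid\sigma(0)\in K,\ \dim D_j(\sigma)\ge e\}$.
\end{definition}

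The set $D_j(F)$ is a cone, possibly empty, and depends only on the $j$-jet. By (S1), both $D_j(F)$ and $Z_{j,e}$ are semialgebraic. If $D_j(F)\ne\emptyset$, a limit point $\lambda_0$ of the $\lambda_\nu$ satisfies
\begin{equation}\label{eq:first}
(F(0),\lambda_0)\in\overline{\mathcal N},\qquad\lambda_0\,dF_0=0.
\end{equation}

\begin{lemma}\label{lem:penalty}
For every constraint map-germ, $C_j^+(F)\setminus C^+(F)\subset D_j(F)$.
\end{lemma}

\begin{proof}
Let $d\in C_j^+(F)\setminus C^+(F)$, and take $\tau_\nu,d_\nu$ as in the definition of $C_j^+(F)$. There is $\delta>0$ such that, for large $\nu$, the function $\phi_\nu(w)=\dist(F(\tau_\nu w),K)$ is positive on the ball $|w-d_\nu|\le\delta$. Write $\phi_\nu(d_\nu)=\varepsilon_\nu^2\tau_\nu^j$, where $0<\varepsilon_\nu\to0$. Let $w_\nu$ minimize
\[
\phi_\nu(w)+\varepsilon_\nu\tau_\nu^j|w-d_\nu|
\]
on this ball. Comparison with $w=d_\nu$ gives $|w_\nu-d_\nu|\le\varepsilon_\nu$ and $\phi_\nu(w_\nu)\le\varepsilon_\nu^2\tau_\nu^j$. In particular, $w_\nu$ is an interior point for large $\nu$.

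Let $p_\nu\in K$ be nearest to $F(\tau_\nu w_\nu)$, and let $\lambda_\nu$ be the unit vector in the direction of $F(\tau_\nu w_\nu)-p_\nu$. Then $(p_\nu,\lambda_\nu)\in\mathcal N$. The point $w_\nu$ remains a minimizer when $\phi_\nu(w)$ is replaced by $|F(\tau_\nu w)-p_\nu|$. This function is differentiable at $w_\nu$, so its gradient $\tau_\nu\lambda_\nu\,dF_{\tau_\nu w_\nu}$ has norm at most $\varepsilon_\nu\tau_\nu^j$. Thus \eqref{eq:degenerate} holds along $w_\nu\to d$.
\end{proof}

\subsection{Codimension of jets with many degenerate directions}

We recall two facts on fields of characteristic zero \cite[Chapter~VIII, \S5]{Lang}. For a finitely generated extension $\F_1/\F_0$, the derivations of $\F_1$ that vanish on $\F_0$ form an $\F_1$-vector space whose dimension is the transcendence degree. Moreover, a derivation of a field extends to any larger field.

\begin{proposition}\label{prop:count}
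Let $1\le i\le j$ and $e\ge1$. In every fiber of the projection $J^j\to J^i$, the set $Z_{j,e}$ has codimension at least
\[
\Delta=\binom{e+j}{j}-\binom{e+i}{i}.
\]
\end{proposition}

\begin{proof}
Write the fiber as $\sigma+A$, where $\sigma\in J^i$ and $A$ is the space of polynomial maps whose terms have degrees $i+1,\ldots,j$. Suppose that its intersection with $Z_{j,e}$ has dimension $D>\dim A-\Delta$.

\medskip\noindent
\textbf{Choice of a jet and a direction:}
Let $\F_0\subset\R$ be the field generated by the coefficients of $\sigma$ and of the polynomials $f_1,\ldots,f_c$ of all pieces of $K$. By (S3), there is $F\in(\sigma+A)\cap Z_{j,e}$ whose coefficients generate an extension $\F_1/\F_0$ of transcendence degree at least $D$. By (S3) again, there is $d\in D_j(F)$ with $e$ coordinates, say $d_1,\ldots,d_e$, that are algebraically independent over $\F_1$.

\medskip\noindent
\textbf{Choice of an arc:}
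Passing to a subsequence in \eqref{eq:degenerate}, we may assume that $\lambda_\nu\to\lambda_0$ and that all pairs $(p_\nu,\lambda_\nu)$ come from one piece $S$. Consider the semialgebraic set of tuples $(\tau,w,p,\lambda,\xi,\eta)$ with $\tau>0$, $p\in S$, $\lambda\perp T_pS$, and
\[
F(\tau w)-p=\tau^j\xi,\qquad\lambda\,dF_{\tau w}=\tau^{j-1}\eta.
\]
Its closure contains $(0,d,F(0),\lambda_0,0,0)$. Choose an arc at this point by (S2), and reparametrize it so that $\tau=s^\omega$ for an integer $\omega\ge1$. With $x(s)=s^\omega w(s)$, we obtain the following identities over $\R[[s]]$:
\begin{equation}\label{eq:arc}
F(x)-p=s^{\omega j}\xi,\qquad\lambda\,dF_x=s^{\omega(j-1)}\eta.
\end{equation}
Here $w(0)=d$, $\lambda(0)=\lambda_0$, $\xi(0)=0$ and $\eta(0)=0$. Fix an index $l$ with $\lambda_l(0)\ne0$.

\medskip\noindent
\textbf{Choice of a derivation:}
For a derivation $\partial$ of $\F_1$ over $\F_0$, let $\partial F$ be the result of applying $\partial$ to the coefficients of $F$. The map $\partial\mapsto\partial F$ is $\F_1$-linear and injective. Its image is a subspace of dimension at least $D$ of $A(\F_1)$, the space of elements of $A$ with coefficients in $\F_1$. The elements of $A(\F_1)$ of the form $P(x_1,\ldots,x_e)\mathbf e_l$, where $\mathbf e_l$ is the $l$-th unit vector, form a subspace of dimension $\Delta$. Since $D+\Delta>\dim A$, we can choose $\partial$ with
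\[
\partial F=P(x_1,\ldots,x_e)\,\mathbf e_l\ne0.
\]
Extend $\partial$ to $\R$, and then coefficientwise to $\R[[s]]$. This gives a derivation of $\R[[s]]$ with $\partial s=0$.

\medskip\noindent
\textbf{Comparison of orders:}
Let $f_1,\ldots,f_c$ be the polynomials of the piece $S$. Their coefficients lie in $\F_0$, so $f_a(p(s))=0$ implies $(df_a)_{p(s)}(\partial p)=0$. For small $s>0$, the covectors $(df_a)_{p(s)}$ are independent and their span contains $\lambda(s)$. By considering minors, we see that the same holds over the field $\R((s))$. Hence $\lambda\cdot\partial p=0$.

Applying $\partial$ to the first identity in \eqref{eq:arc} gives
\[
(\partial F)(x)+s^\omega\,dF_x(\partial w)-\partial p=s^{\omega j}\,\partial\xi.
\]
We multiply by $\lambda$ and use the second identity to obtain
\[
\lambda_l(s)\,P\bigl(s^\omega w_1(s),\ldots,s^\omega w_e(s)\bigr)
=s^{\omega j}\bigl(\lambda\cdot\partial\xi-\eta\cdot\partial w\bigr).
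\]
The right side has order greater than $\omega j$, because $\partial\xi$ and $\eta$ have no constant terms. The lowest homogeneous part of $P$ has coefficients in $\F_1$, so it does not vanish at $(d_1,\ldots,d_e)$. Its degree is at most $j$, and therefore the left side has order at most $\omega j$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:codim}
The codimension of $Z_{j,e}$ in $J^j$ is at least $n+\beta(e,j)$.
\end{corollary}

\begin{proof}
The $1$-jets that satisfy \eqref{eq:first} for some $\lambda_0$ form a set of dimension at most $(m-1)+(m-1)n$. Its codimension in $J^1$ is thus at least $n+1$. Proposition~\ref{prop:count} with $i=1$ adds $\binom{e+j}{j}-e-1$.
\end{proof}

\subsection{Determination of tangent cones in generic families}

\begin{theorem}\label{thm:cone}
Let $K\subset\R^m$ be closed and semialgebraic, $j\ge1$, and $1\le e\le k$.
\begin{enumerate}
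\item If $b<\beta(e,j)$, then generically $\dim D_j(F)<e$. In particular, $C^+(F)$ and $C_j^+(F)$ agree outside a semialgebraic set of dimension less than $e$.
\item If $K$ has a sharp point and $b\ge\beta(e,j)$, it occurs stably that $C_j^+(F)\setminus C^+(F)$ contains a nonempty open subset of an $e$-dimensional subspace.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Corollary~\ref{cor:codim} and Lemmas~\ref{lem:thom} and~\ref{lem:penalty}.

For the second, use the target coordinates of a sharp point, and write $x=(z,v,y)\in\R^{m-1}\times\R^{k-e}\times\R^e$. For $\epsilon=\pm1$, consider the model
\begin{equation}\label{eq:model}
F_u(z,v,y)=\Bigl(z,\ |v|^2+\epsilon\sum_{i=1}^ey_i^{j+1}+\sum_\alpha u_\alpha y^\alpha\Bigr).
\end{equation}
Here $y^\alpha$ runs over the monomials of degree at most $j$ other than $y_1^j,\ldots,y_e^j$, so there are $\beta(e,j)$ parameters.

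For a family near the model, take its first $m-1$ components as the coordinates $z$. After a change of $v$, its last component restricts on $z=0$ to $|v|^2+\varphi_u(y)$. The equations
\[
\partial_y^\alpha\varphi_u(y)=0\qquad(|\alpha|\le j)
\]
form a square system in $(y,u)$. For the model, the origin is a nondegenerate zero: to first order, the equation for the monomial $y_i^j$ determines $y_i$, and each other equation determines one $u_\alpha$. So the nearby family also has a zero close to the origin. Fix that value of $u$ and translate $y$. We obtain a germ
\begin{equation}\label{eq:germ}
F=\bigl(z,\ |v|^2+\varphi(y)+a(x)\cdot z\bigr),\qquad
|a|<1,\qquad\varphi=\varphi_{j+1}+O(|y|^{j+2}),
\end{equation}
where $\varphi_{j+1}\approx\epsilon\sum_iy_i^{j+1}$ is homogeneous of degree $j+1$.

Since $F(0,0,y)=O(|y|^{j+1})$ and $0\in K$, the $y$-space is contained in $C_j^+(F)$. On the other hand, feasible points satisfy $|v|^2+\varphi(y)+a\cdot z\le-|z|$, and hence $\varphi(y)\le0$. Thus $\varphi_{j+1}(d_y)\le0$ for all $d\in C^+(F)$. For $\epsilon=1$, the set $\{\varphi_{j+1}>0\}$ is a nonempty open subset of the $y$-space, and it has the required property.
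\end{proof}

\section{Thresholds for constraint qualifications in generic families}\label{sec:CQ}

\subsection{ACQ}

\begin{theorem}\label{thm:ACQ}
Let $K\subset\R^m$ be closed and semialgebraic, $n\ge m$, and $j\ge1$.
\begin{enumerate}
\item If $b<\beta(k,j)$, then generically the $j$-jet decides ACQ, and ACQ is equivalent to $C_j^+(F)=L^+(F)$.
\item Suppose that $K$ has a sharp point and $b\ge\beta(k,j)$. Then it occurs stably that a germ violates ACQ while another germ with the same $j$-jet satisfies it.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of 1:}
By Theorem~\ref{thm:cone}, we may assume $\dim D_j(F)<k$. Clearly ACQ implies $C_j^+(F)=L^+(F)$. Conversely, suppose that this equality holds and that there is $d\in L^+(F)\setminus C^+(F)$. By Lemma~\ref{lem:penalty} and \eqref{eq:first}, $dF_0$ is not surjective, so $\dim\Ker dF_0\ge k$. The cone $L^+(F)$ is invariant under translation by $\Ker dF_0$, and $C^+(F)$ is closed. Therefore
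\[
d+w\in L^+(F)\setminus C^+(F)\subset D_j(F)
\]
for all small $w\in\Ker dF_0$, which contradicts $\dim D_j(F)<k$. This proves the equivalence. As $D_j$, $C_j^+$ and $L^+$ depend only on the $j$-jet, the $j$-jet decides ACQ.

\medskip\noindent
\textbf{Proof of 2:}
Take the germ \eqref{eq:germ} with $e=k$ and $\epsilon=1$, so that there is no variable $v$. The inequality $|a|<1$ gives $L^+(F)=\{d_z=0\}$, and we have seen that this subspace is not contained in $C^+(F)$. The germ $F-(0,\varphi)$ has the same $j$-jet and vanishes on $z=0$, so it satisfies ACQ.
\end{proof}

From now on $K=K_{q,r}$. Recall from \cite{HHT1} that $\mathcal K[G]$-equivalence allows the following operations: changing source coordinates, permuting the $g_i$ and multiplying them by positive functions, adding multiples of the equalities to them, and multiplying $h$ by an invertible matrix of functions. The next statement shows that, for odd $j$ and $q\ge1$, the lower bound also applies to invariant tests that are required to be correct only on generic families.

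\begin{corollary}
Let $q\ge1$, let $j$ be odd, and let $b\ge\beta(k,j)$. There is a single $\mathcal K[G]$-class of $j$-jets within which both the validity and the failure of ACQ occur stably.
\end{corollary}

\begin{proof}
Use the target coordinates $z=(g_2,\ldots,g_q,h)$ and $t=g_1+\cdots+g_q$, and take $e=k$ in \eqref{eq:model}. For $\epsilon=1$, ACQ fails. For $\epsilon=-1$ we have $\varphi\le0$ near $0$, since $j+1$ is even. Then the set $z=0$ is feasible and ACQ holds.

In both cases the $j$-jet is that of $(z,a\cdot z)$. For this germ, $g_1=-\sum_{i\ge2}(1-a_i)g_i$ modulo $h$. Remove the multiples of $h$, and replace each $g_i$ with $i\ge2$ by $(1-a_i)g_i$, both as a constraint and as a coordinate. This gives the same linear germ in both cases.
\end{proof}

We now make the case $j=2$ explicit. Delete the inactive inequalities, so that $F(0)=0$ and $K=K_{a,r}$ for some $a\le q$. Put
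\[
\Lambda=\{\lambda\in\R_{\ge0}^a\times\R^r\mid\lambda\,dF_0=0\},\qquad
Q_\lambda(d)=\tfrac12\lambda\cdot d^2F_0(d,d).
\]
Recall that MFCQ is equivalent to $\Lambda=\{0\}$.

\begin{lemma}\label{lem:second}
We have $C_2^+(F)=\{d\in L^+(F)\mid Q_\lambda(d)\le0\text{ for all }\lambda\in\Lambda\}$. If $d\in C_2^+(F)\setminus C^+(F)$, there is $\lambda\ne0$ such that $\lambda\,dF_0=0$ and $\lambda\cdot d^2F_0(d,w)=0$ for all $w\in\Ker dF_0$.
\end{lemma}

\begin{proof}
Each $\lambda\in\Lambda$ is nonpositive on $K$ and satisfies $\lambda\cdot F(\tau_\nu d_\nu)=\tau_\nu^2Q_\lambda(d)+o(\tau_\nu^2)$. This gives the inclusion $\subset$. Conversely, $\Lambda$ is the polar of the polyhedral cone $K+\operatorname{Im}dF_0$. So for $d$ in the right side there is $w$ with $dF_0(w)+\frac12d^2F_0(d,d)\in K$. Then $\dist(F(\tau d+\tau^2w),K)=O(\tau^3)$.

For the last statement, apply Lemma~\ref{lem:penalty} with $j=2$. Evaluate the second relation in \eqref{eq:degenerate} on $w\in\Ker dF_0$, divide by $\tau_\nu$, and pass to a limit point of the $\lambda_\nu$.
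\end{proof}

Since $\beta(k,2)=1+k(k+1)/2$, Theorem~\ref{thm:ACQ} and Lemma~\ref{lem:second} give the following single criterion in place of the ACQ conditions listed in \cite{HHT2}.

\begin{corollary}\label{cor:second}
The equivalence
\[
\mathrm{ACQ}\iff Q_\lambda(d)\le0\ \text{ for all }\lambda\in\Lambda\text{ and }d\in L^+(F)
\]
holds generically if and only if $b\le k(k+1)/2$.
\end{corollary}

\subsection{ACQ with dependent equality gradients}

All germs in Tables~1 and~3 of \cite{HHT2}, that is, all those with $\corank dh_0>0$, violate ACQ. The exact range of this phenomenon is as follows.

\begin{theorem}\label{thm:dependent}
Let $r\ge1$ and $n\ge q+r$, and let $\gamma$ be as in \eqref{eq:numbers}.
\begin{enumerate}
\item For every $b$, generically ACQ implies $\corank dh_0\le\max\{q-1,0\}$.
\item If $q\ge2$ and $b<\gamma$, then generically ACQ implies $\corank dh_0=0$.
\item If $q\ge2$ and $b\ge\gamma$, then ACQ with $\corank dh_0=1$ occurs stably.
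\end{enumerate}
\end{theorem}

We first derive necessary conditions. Let $(g,h)$ satisfy ACQ with $c=\corank dh_0\ge1$. Take a \emph{full reduction}: delete the inactive inequalities and restrict to the zero set of $r-c$ equalities with independent gradients. The reduced germ has $n'=n-r+c$ variables, active inequalities $g'=(g'_1,\ldots,g'_a)$, and $c$ equalities with zero differential. Its tangent and linearized cones are identified with those of $(g,h)$ \cite[Lemma~3.1]{HHT2}, and we denote both by $L$. Let $H=H_2+H_3+\cdots$ be the Taylor expansion of its first equality, and put
\[
\rho=\rank dg'_0,\qquad Y=\Ker dg'_0,\qquad
Y_0=\{d\in Y\mid d^2H_0(d,\cdot)=0\text{ on }\R^{n'}\}.
\]

\begin{lemma}\label{lem:necessary}
In this situation the following hold.
\begin{enumerate}
\item $H_2$ vanishes on $Y$, $H_3$ vanishes on $Y_0$, and $\dim Y_0\ge\dim Y-\rho$.
\item If $D_j(g,h)\subset\{0\}$ for some $j$, then $c\le\rho\le a-1$.
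\end{enumerate}
\end{lemma}

\begin{proof}
Let $E\supset Y$ be the span of the polyhedral cone $L$, and let $I$ be the set of indices $i$ for which $dg'_{i,0}$ vanishes on $L$. Then $E=\bigcap_{i\in I}\Ker dg'_{i,0}$. By Farkas' lemma there are $\mu_i>0$ with
\begin{equation}\label{eq:positive}
\sum_{i\in I}\mu_i\,dg'_{i,0}=0.
\end{equation}

\noindent
\textbf{Proof of 1:}
The form $H_2$ vanishes on the tangent cone $L$, which has interior points in $E$. So it vanishes on $E$, and in particular on $Y$. Consequently, $d\mapsto d^2H_0(d,\cdot)$ maps $Y$ into the annihilator of $Y$, which has dimension $\rho$. This gives the bound on $\dim Y_0$.

A feasible point $x$ satisfies $dg'_{i,0}(x)\le O(|x|^2)$ for every $i$. By \eqref{eq:positive}, $|dg'_{i,0}(x)|=O(|x|^2)$ for $i\in I$, and so $\dist(x,E)=O(|x|^2)$. Now let $d\in Y_0$. By ACQ, there are feasible points $x_\nu=\tau_\nu d_\nu+\tau_\nu^2w_\nu$ with $\tau_\nu\downarrow0$, $d_\nu\in E$, $d_\nu\to d$ and $w_\nu$ bounded. Since $H_2(d_\nu)=0$, we have
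\[
0=\tau_\nu^{-3}H(x_\nu)=d^2H_0(d_\nu,w_\nu)+H_3(d_\nu)+O(\tau_\nu).
\]
The first term on the right tends to $0$ because $d\in Y_0$. Hence $H_3(d)=0$.

\medskip\noindent
\textbf{Proof of 2:}
Let $\hat F=(\hat g,\hat h)$ be the Taylor polynomial of degree $j$ of $(g,h)$. By Lemma~\ref{lem:penalty}, $C^+(\hat F)=C_j^+(\hat F)=L$. Moreover, $d\hat h$ is surjective at every nonzero point of $M(\hat F)$ near $0$. Otherwise a sequence of such points, with $p_\nu$ the values of $\hat F$ and $\lambda_\nu$ supported on the equalities, would give a unit vector in $D_j(\hat F)$.

Thus $M(\hat F)$ has dimension at most $n-r$ near $0$, and so does its tangent cone $L$. It follows that $E$ has codimension at least $c$ in $\R^{n'}$. Since $Y\subset E$, we get $\rho\ge c$. We also get $I\ne\emptyset$, so \eqref{eq:positive} gives $\rho\le a-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
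\textbf{Proof of 1:}
Take $j>b$. Since $\beta(1,j)=j$, Theorem~\ref{thm:cone} shows that generically $D_j(g,h)\subset\{0\}$. By Lemma~\ref{lem:necessary}, a germ with ACQ and $c\ge1$ then has $c\le\rho\le a-1\le q-1$.

\medskip\noindent
\textbf{Proof of 2:}
By the preceding paragraph, it suffices to exclude the $3$-jets with $c\ge1$ and $\rho\le a-1$ that satisfy the first statement of Lemma~\ref{lem:necessary}. Fix the active set, the numbers $c$ and $\rho$, the equalities used in the reduction, and $n'$ of the coordinates that parametrize their zero set. There are finitely many choices, and for each of them these jets form a semialgebraic set. We bound its codimension degree by degree.

Put $\kappa=\dim Y=n'-\rho$. From $\rho\le a-1\le q-1$ and $n'\ge q+k$ we obtain
\[
a+\kappa\ge q+k+1,\qquad\kappa\ge k+1,\qquad\kappa-\rho\ge k-q+2.
\]
The values of the active constraints give $a+r$ conditions. The rank of $dh_0$ gives $cn'$ conditions, and the rank of the active part of $dg_0$ on $\Ker dh_0$ gives $(a-\rho)\kappa$ more. So the $1$-jets have codimension at least
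\[
a+r+n'+\kappa=n+c+a+\kappa\ge n+q+k+2.
\]
Now add a homogeneous polynomial $P$ of degree $i\in\{2,3\}$ to the equality that restricts to $H$. This changes $H_i$ by $P|_{\Ker dh_0}$ and does not change the lower terms. Hence, over a fixed $1$-jet, $H_2|_Y=0$ imposes $\binom{\kappa+1}{2}\ge\binom{k+2}{2}$ conditions. Over a fixed $2$-jet, $H_3|_{Y_0}=0$ imposes at least $\binom{k-q+4}{3}$ conditions. The total is at least
\[
n+q+k+2+\binom{k+2}{2}+\binom{k-q+4}{3}=n+\gamma,
\]
and Lemma~\ref{lem:thom} applies.

\medskip\noindent
\textbf{Proof of 3:}
Write $x=(w,z,y)\in\R^{r-1}\times\R^{q-1}\times\R^{k+1}$, and put $p=\min\{q-1,k+1\}\ge1$. Let $\mathcal P$ be the span of the following monomials: the variables $z_i$, the monomials in $y$ of degree at most $2$, and the cubic monomials in $y_{p+1},\ldots,y_{k+1}$. Then $\dim\mathcal P=\gamma-1$. The model has parameters $u=(u_0,P)\in\R\times\mathcal P$ and is given by
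\begin{align*}
g_i&=z_i\quad(i<q),& g_q&=-\sum_{i<q}z_i-q|y|^2+u_0,\\
h_i&=w_i\quad(i<r),& h_r&=\sum_{i\le p}y_i\bigl(z_i+|y|^2\bigr)+P(z,y).
\end{align*}

For a family near the model, we make three coordinate changes depending on $u$. First, we take the $h_i$ with $i<r$ and the $g_i$ with $i<q$ as the coordinates $w$ and $z$. Second, we translate $y$ so that the nondegenerate critical point of $g_q(0,0,\cdot)$ is $y=0$. Third, let $\sum_{i<q}z_i\ell_i(y)$ be the part of the Taylor series of $h_r$ that is bilinear in $(z,y)$. We replace $y_i$ by $\ell_i(y)$ for $i\le p$. After this,
\[
\ell_i=y_i\quad(i\le p),\qquad\ell_i\approx0\quad(p<i<q).
\]
For the model, all three changes are the identity.

Let $\Theta(u)\in\R\times\mathcal P$ consist of $g_q(0)$ and the part of the Taylor series of $h_r$ that lies in $\mathcal P$, both taken in the new coordinates. For the model, $\Theta$ is the identity. So for the nearby family it has a zero $u\approx0$, which we fix. The origin is then feasible, and $dh_{r,0}$ is a combination of the $dw_i$. Hence $\corank dh_0=1$. Since $\partial g_q/\partial z_i\approx-1$ and $\partial g_q/\partial y=0$ at the origin, $L^+(g,h)$ is the $y$-space.

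It remains to show that the $y$-space is tangent to the feasible set. Let $T$ be the cubic part of $h_r(0,0,y)$. Substitute $(w,z,y)=(0,\tau^2\zeta,\tau\eta)$ with $|\eta|=1$. As $\tau\downarrow0$, locally uniformly in $\zeta$,
\begin{equation}\label{eq:limits}
\tau^{-2}g_i=\zeta_i\ \ (i<q),\qquad
\tau^{-2}g_q\to-\sum_{i<q}a_i\zeta_i-Q(\eta),\qquad
\tau^{-3}h_r\to\sum_{i<q}\zeta_i\ell_i(\eta)+T(\eta),
\end{equation}
where $a_i\approx1$ and $Q\approx q|\cdot|^2$.

The cubic $\tilde T=T-|y|^2\sum_{p<i<q}\ell_i$ lies in the ideal $(y_1,\ldots,y_p)$. If $p=q-1$, this follows from $\Theta(u)=0$. Otherwise $p=k+1$, and the ideal contains every cubic. Since $\tilde T\approx|y|^2\sum_{i\le p}y_i$, we can write $\tilde T=\sum_{i\le p}y_iA_i(y)$ with quadratic forms $A_i\approx|y|^2$. Put
\[
\zeta_i=-A_i(\eta)\quad(i\le p),\qquad\zeta_i=-1\quad(p<i<q).
\]
At this $\zeta$, the last limit in \eqref{eq:limits} is $0$, and the others are close to $-1$, uniformly in $\eta$.

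Suppose that $\eta_1\ne0$. On a short segment through $\zeta$ in the direction of $\zeta_1$, the last limit changes sign and the others stay negative. By the intermediate value theorem, for every small $\tau$ there is a feasible point with $w=0$, $z=O(\tau^2)$ and $y=\tau\eta$. Thus $(0,0,\eta)\in C^+(g,h)$. Since $C^+(g,h)$ is a closed cone, it contains the whole $y$-space, and ACQ holds.
\end{proof}

\subsection{GCQ}

\begin{theorem}\label{thm:GCQ}
Let $q\ge1$, $n>q+r\ge2$ and $j\ge2$. The $j$-jet decides GCQ generically if and only if $b\le j$. For $b\ge j+1$, germs whose $j$-jet does not decide GCQ occur stably.
\end{theorem}

\begin{proof}
\textbf{Proof of ``if'' part:}
If the $j$-jet is outside $Z_{j,1}$, then $C^+=C_j^+$ for every germ with this jet, so the jet decides GCQ. Consider a jet in $Z_{j,1}$ with $m'$ active constraints. Their gradients are dependent by \eqref{eq:first}. We exclude two sets of such jets.

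The first consists of those for which some $m'-1$ of the active gradients are dependent. The corresponding $1$-jets have codimension at least $m'+(n-m'+2)=n+2$. By Proposition~\ref{prop:count} with $e=i=1$, this set has codimension at least $n+j+1$.

For the other jets, the relation $\lambda$ among the active gradients is unique up to a scalar and has no zero entry. The common kernel $Y$ of these gradients has dimension at least $k\ge2$. The second set consists of the jets with $Q_\lambda|_Y=0$. The corresponding $2$-jets have codimension at least $(n+1)+3$. By Proposition~\ref{prop:count} with $e=1$ and $i=2$, this set has codimension at least $n+j+2$.

Since $b\le j$, generic families avoid both sets. We show that the $2$-jet decides GCQ in the remaining case, where $Q=Q_\lambda|_Y\ne0$. If $\Lambda=\{0\}$, then MFCQ holds, and so does GCQ. Otherwise we may assume $\lambda\in\Lambda$, and then $L^+=Y$. By Lemma~\ref{lem:second}, $C_2^+$ equals $\{Q\le0\}$ if some inequality is active, and $\{Q=0\}$ if none is. The same lemma gives
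\[
C_2^+\setminus\Rad Q\ \subset\ C^+\ \subset\ C_2^+,
\]
where the radical $\Rad Q$ is a proper subspace of $Y$. If $C_2^+\subset\Rad Q$, then GCQ fails. If not, $C_2^+\setminus\Rad Q$ either contains the nonempty open set $\{Q<0\}$ or is the set of nonradical null vectors of an indefinite form. In both cases it is symmetric and spans $Y$, so GCQ holds.

\medskip\noindent
\textbf{Proof of ``only if'' part:}
Write $x=(z,s,y,v)\in\R^{m-2}\times\R\times\R\times\R^{k-1}$. In the model, one inequality is $s\le0$. We single out a second constraint $f$, which is an inequality if $q\ge2$ and an equality if $q=1$. The other constraints are the coordinates $z_i$, and $I$ denotes the set of indices of the inequalities among them. Put
\[
f=-\sum_{i\in I}z_i+|v|^2-sy+y^{j+1}+\sum_{i=0}^ju_iy^i.
\]
For a family near this model, take the constraints other than $f$ as the coordinates $(z,s)$. Change $v$ so that $f|_{z=0}=|v|^2+\varphi_u(s,y)$. The $j+2$ equations
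\[
\partial_s\varphi_u(0,y)=0,\qquad\partial_y^i\varphi_u(0,y)=0\quad(0\le i\le j)
\]
in $(y,u)$ have a nondegenerate zero at the origin for the model, and hence a zero for the nearby family. After translating $y$, we obtain a germ with
\[
f=\sum_ia_i(x)z_i+|v|^2+\varphi(s,y),\qquad
\varphi=c(y)y^{j+1}-s\bigl(\alpha y+\delta s+O(s^2+y^2)\bigr).
\]
Here $a_i(0)\approx-1$ for $i\in I$, $c(0)\approx1$, $\alpha\approx1$ and $\delta\approx0$. Its linearized cone is $L^+=\{d_z=0,\ d_s\le0\}$.

Feasible points satisfy $s\le0$ and $\varphi\le0$. Near the origin, $y>-s\ge0$ implies $\varphi>0$. So $s+y\le0$ on the feasible set, and hence on $C^+$. This inequality fails at the unit vector $\mathbf e_y\in L^+$, so GCQ fails.

Now replace $c$ by $-c$, which does not change the $j$-jet. All points with $z=0$, $s\le0$ and $|v|^2=-\varphi(s,y)$ are feasible. Taking $s=0$ and $y\downarrow0$ shows that $\mathbf e_y\in C^+$, because $k\ge2$ and $j\ge2$. Taking $(s,y)=-\tau(1,R)$ with $R$ large shows that
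\[
-\mathbf e_s-R\,\mathbf e_y+\sqrt{\alpha R+\delta}\;\theta\in C^+
\]
for every unit vector $\theta$ of the $v$-space. Therefore each $w\in(C^+)^\circ$ satisfies $w_y\le0$ and
\[
-w_s-Rw_y+\sqrt{\alpha R+\delta}\,|w_v|\le0
\]
for all large $R$. This forces $w_y=0$, $w_v=0$ and $w_s\ge0$, that is, $w\in(L^+)^\circ$. So the modified germ satisfies GCQ.
\end{proof}

Table~\ref{tab:summary} collects the results of this section.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Property} & \textbf{Assumptions} & \textbf{Threshold}\\ \hline
The $j$-jet decides ACQ & $j\ge1$ & $\binom{k+j}{j}-k$\\ \hline
The criterion of Corollary~\ref{cor:second} & --- & $\binom{k+1}{2}+1$\\ \hline
ACQ implies $\corank dh_0=0$ & $q\ge2$, $r\ge1$ & $q+\binom{k+3}{2}+\binom{k-q+4}{3}$\\ \hline
ACQ implies $\corank dh_0=0$ & $q\le1$, $r\ge1$ & $\infty$\\ \hline
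The $j$-jet decides GCQ & $q\ge1$ and $j,k,q+r\ge2$ & $j+1$\\ \hline
\end{tabular}
\caption{Thresholds for $q$ inequalities and $r$ equalities, where $k=n-q-r+1\ge1$. Each property holds generically if $b$ is less than the threshold, and its failure occurs stably otherwise.}
\label{tab:summary}
\end{table}

\appendix

\section{Examples at the thresholds in small dimensions}\label{sec:examples}

\begin{example}[ACQ not decided by the $3$-jet]
Let $n=2$, $q=1$ and $r=0$, so that $k=2$ and $\beta(2,3)=8$. The germ $g=-(y_1^4+y_2^4)$ satisfies ACQ and $-g$ violates it, although both have zero $3$-jet. Germs with zero $3$-jet and a definite quartic part of either sign occur stably with eight parameters. With at most seven parameters, the $3$-jet decides ACQ generically.
\end{example}

\begin{example}[ACQ with a vanishing equality gradient]
Let $n=3$, $q=2$ and $r=1$, so that $k=1$ and $\gamma=9$. For $(z,y)\in\R\times\R^2$, put
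\[
g=\bigl(z,\ -z-2|y|^2\bigr),\qquad h=y_1\bigl(z+|y|^2\bigr).
\]
Then $dh_0=0$, and the linearized cone is the plane $d_z=0$. The paraboloid $z=-|y|^2$ is feasible, so ACQ holds. Unfold $g_2$ by a constant, and unfold $h$ by
\[
1,\quad z,\quad y_1,\quad y_2,\quad y_1^2,\quad y_1y_2,\quad y_2^2,\quad y_2^3.
\]
By the proof of Theorem~\ref{thm:dependent}, every family near this nine-parameter family has a feasible point at which $dh=0$ and ACQ holds. A generic eight-parameter family has no such point.
\end{example}

\end{document}
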